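# A Cubic Law for Position-Free Polynomial Predictors on Correlated Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

When the tokens of a regression prompt follow a Gaussian AR(1) process with a long correlation length $\xi$, one layer of linear attention uses a fraction of order $1/\xi$ of its examples. It also makes limited use of a query that continues the sequence. We determine how far both results can be improved by polynomial predictors of degree $2m+1$ that have no positional encoding. This class covers linear transformers of any width, with polynomial MLPs and, in the absence of biases, causal masks. The proportional high-dimensional limit is always taken first. For fixed $m$, any label noise and $\xi\to\infty$, the effective context length can be multiplied by exactly $1+\binom{m+1}{3}$. In the same limit, the least excess risk for a correlated query is exactly $1/\big(1+\binom{m+2}{3}\big)$. For noiseless labels we obtain the whole optimal learning curve on the scale $m\asymp\xi^{1/3}$ from a renewal equation. Permutation-invariant polynomials attain all of these limits.

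## 1 Introduction

Linear regression is a standard test case for theories of in-context learning (ICL) (Zhang et al., 2024; Lu et al., 2025). Letey et al. (2026) added sequential correlations to it and solved a reduced one-layer model of linear attention. If the query is independent, their model treats $\ell$ correlated examples as
$$\ell_{\rm eff}=\frac{1+\rho}{k_2+\rho}\,\ell \tag{1}$$
independent ones. Here $\rho$ is the noise variance, and $k_2=\coth(1/\xi)\sim\xi$ for the exponential kernel. If the query continues the sequence, the error falls, although their experiments show a much larger fall for softmax attention.

For noiseless labels, neither limitation is statistical. A predictor that knows the positions can whiten the prompt at degree three, or copy the last label at degree one. Least squares ignores positions and is Bayes optimal, but it is not a polynomial of low degree. The open case is that of predictors with neither positions nor high degree. It includes the usual extensions of the reduced model by heads, width, depth and multiplicative gates.

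We solve this case for the exponential kernel, sending the dimension to infinity first and then $\xi$. There are three findings. First, degree $2m+1$ improves (1) by exactly the factor $1+\binom{m+1}{3}$. Second, with a correlated query the optimal excess risk at degrees $3,5,7,9,\dots$ is $1/2,1/5,1/11,1/21,\dots$. Third, without label noise the passage to Bayes optimality occurs at degree of order $\xi^{1/3}$, along an explicit curve.

The main technical step is a lower bound that holds at every $\xi$ and puts no restriction on the coefficients of the predictor. We show that certain diagonal sums of the Hermite coefficients of the error satisfy an exact linear identity. Near the diagonal, these coefficients are exponential sums with a limited supply of exponents. They therefore cannot concentrate on the diagonal, and their spread forces error.

### Related Works

**Correlated data.** The closest work is Letey et al. (2026), whose data model we use. Ridge regression and Bayes estimation with dependent samples are analysed by Atanasov et al. (2025), Moniri and Hassani (2024) and Tieplova et al. (2025). These works do not constrain the degree of the estimator.

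**Lower bounds for attention.** Gatmiry et al. (2024) bound the depth needed for worst-case regression instances in terms of the condition number. Cole et al. (2025) prove an error floor for one layer on linear dynamical systems. Zhou et al. (2025) prove a finite-sample gap for autoregressive forecasting. In the last two settings, the tokens already contain lagged values. Here the predictor must infer adjacency from the tokens themselves, and we obtain sharp average-case constants at every degree.

**Low-degree estimation.** Hermite expansions are a standard route to lower bounds for polynomial estimators (Schramm and Wein, 2022; Montanari and Wein, 2022; Fu et al., 2026). In exchangeable models, permutation symmetry costs nothing, whereas here it is the source of hardness. We borrow three further ideas:

- the sharp evaluation inequality for Müntz polynomials (Borwein et al., 1994), of which Lemma 1(i) is a version;
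- the removal of closed loops by continuation to zero components (de Gennes, 1972);
- Wick products of Wishart matrices (Kusalik et al., 2007), whose recursion has the form of approximate message passing (Bayati and Montanari, 2011).

## 2 Predictors and Data Setup

**Correlated prompts.** Put $T=\ell+1$, $r=e^{-1/\xi}$ and $\sigma^2=1-r^2$. Let $\eta_1,\dots,\eta_T$ be independent $\mathcal N(0,I_d)$ vectors, and set
$$u_1=\eta_1,\qquad u_a=ru_{a-1}+\sigma\eta_a\quad(2\le a\le\ell).$$
The query is *independent* if $u_T=\eta_T$ and *correlated* if $u_T=ru_\ell+\sigma\eta_T$. The tokens are $x_a=u_a/\sqrt d$, and we define $K$ by $\mathbb E[x_ax_b^\top]=K_{ab}I_d/d$. The labels are $y_a=x_a^\top w+\varepsilon_a$, with independent $w\sim\mathcal N(0,I_d)$ and $\varepsilon_a\sim\mathcal N(0,\rho)$.

A predictor $f$ sees $z_a=(x_a,y_a)$ for $a\le\ell$, and the query $x_T$. Its excess risk is $\mathcal R(f)=\mathbb E(f-x_T^\top w)^2$, so $\mathcal R(0)=1$.

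**Position-free polynomials.** Let $\mathcal P_m$ be the span of the sums
$$\sum_{1\le a_1<\dots<a_p\le\ell}\mu_1(z_{a_1})\cdots\mu_p(z_{a_p})\,\mu_0(x_T) \tag{2}$$
of total degree at most $2m+1$, where the $\mu_i$ are monomials and $\mu_1,\dots,\mu_p$ are nonconstant. These are the quasisymmetric polynomials of the context (Diehl et al., 2020). Their coefficients may depend arbitrarily on $d,\ell,\xi,\rho$.

The class contains all polynomials of that degree that are symmetric in $z_1,\dots,z_\ell$. It therefore covers unmasked linear transformers with polynomial MLPs and no positional encoding. The reduced model of Letey et al. lies in $\mathcal P_1$.

It also covers causal versions without biases or position-dependent normalisation. In such a network a zero token stays zero and affects no other token. Moving zero tokens does not change the output, which forces the form (2). Softmax and layer normalisation are outside the class.

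**Order of limits.** Let $d\to\infty$ and $\ell/d\to\alpha\in(0,\infty)$, with $m,\xi,\rho$ fixed. We write $\mathcal E^{\rm ind}_m$ and $\mathcal E^{\rm cor}_m$ for any limit point of $\inf_f\mathcal R(f)$ under the two query models. The infimum may be over $\mathcal P_m$ or over its symmetric members. Every statement holds for either choice and for every limit point.

**Counting exponents.** The results are governed by
$$N_q=1+\sum_{j=1}^q j(q-j+1)=1+\binom{q+2}{3}.$$
The reason is as follows. The inner product of two tokens at distance $s$ is close to $r^s$. Entrywise powers of the Gram matrix produce $r^{js}$, and matrix powers produce $s^ir^s$. Using $q$ inner products, one can form $s^ir^{js}$ whenever $j\ge1$ and $i+j\le q$. The resolution of such a family is set by the sum of its decay rates, which is cubic in $q$.

## 3 Optimal effective sample size

Let $U$ be the locally bounded solution of the renewal equation
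$$U(\lambda)=1+\alpha\int_0^\lambda U(\lambda-v)\,\mathrm d\tanh(v^3/6).$$

> **Theorem 1 (Independent query).** Fix $\alpha>0$ and let $\xi\to\infty$.
>
> (a) For fixed $m\ge1$ and $\rho\ge0$, we have $\xi\,(1-\mathcal E^{\rm ind}_m)\to\alpha N_{m-1}$.
>
> (b) If $\rho=0$ and $m/\xi^{1/3}\to\lambda\in(0,\infty)$, then $\mathcal E^{\rm ind}_m\to1/U(\lambda)$.

On $\ell'$ independent examples, the population-optimal reduced model has excess risk $(1+\rho)/(1+\rho+\ell'/d)$. Solving for $\ell'$ converts part (a) into
$$\ell_{\rm eff}\sim\Big(1+\binom{m+1}{3}\Big)\frac{1+\rho}{k_2+\rho}\,\ell .$$
Thus (1) is asymptotically optimal at degree three, and no fixed degree changes its dependence on $\xi$.

In part (b), $1/U(\lambda)$ decreases from $1$ to the Bayes risk $(1-\alpha)_+$. It is positive at every finite $\lambda$, even when $\alpha>1$ and the prompt determines $w$ exactly.

## 4 Optimal gain from query correlations

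Define
$$Q(\lambda)=\int_0^\lambda U(\lambda-v)\,v^2e^{-v^3/3}\,\mathrm dv .$$

> **Theorem 2 (Correlated query).** Fix $\alpha>0$ and let $\xi\to\infty$.
>
> (a) For fixed $m\ge1$ and $\rho\ge0$, we have $\mathcal E^{\rm cor}_m\to1/N_m$.
>
> (b) If $\rho=0$ and $m/\xi^{1/3}\to\lambda\in(0,\infty)$, then $\xi\,\mathcal E^{\rm cor}_m\to2/Q(\lambda)$.

The first values in the two fixed-degree laws are as follows.

| Degree $2m+1$ | 3 | 5 | 7 | 9 |
|---|---|---|---|---|
| Best factor in $\ell_{\rm eff}$ | 1 | 2 | 5 | 11 |
| Least excess risk, correlated query | 1/2 | 1/5 | 1/11 | 1/21 |

Part (b) quantifies the architectural mismatch observed by Letey et al. Uniformly in $a$, we have $x_a^\top x_T=r^{T-a}+o(1)$ with high probability. A softmax head at low temperature therefore selects the last example and can predict $ry_\ell$. For $\rho=0$, this prediction has risk $\sigma^2\sim2/\xi$. The best position-free polynomial is worse when $\lambda<\lambda_*$ and better when $\lambda>\lambda_*$, where $Q(\lambda_*)=1$.

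## 5 Conclusion

On AR(1) prompts with long correlations, polynomial degree substitutes for positional information at a cubic rate. The lower bounds allow causal masks, while the matching constructions are symmetric, so such masks improve none of the four limits.

The constructions are polynomials, and we make no claim about the size or training of networks that compute them. We also leave open other kernels, noisy labels on the scale $m\asymp\xi^{1/3}$, and degrees that grow with $d$.

## References

- A. Atanasov, J. Zavatone-Veth, C. Pehlevan. Risk and cross validation in ridge regression with correlated samples. ICML, 2025.
- M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
- P. Borwein, T. Erdélyi, J. Zhang. Müntz systems and orthogonal Müntz–Legendre polynomials. *Trans. AMS*, 1994.
- F. Cole, Y. Zhao, Y. Lu, T. Zhang. In-context learning of linear dynamical systems with transformers: approximation bounds and depth-separation. arXiv:2502.08136, 2025.
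- P.-G. de Gennes. Exponents for the excluded volume problem as derived by the Wilson method. *Phys. Lett. A*, 1972.
- J. Diehl, K. Ebrahimi-Fard, N. Tapia. Time-warping invariants of multidimensional time series. *Acta Appl. Math.*, 2020.
- D. Fu, C. Jones, Y. Sohn, A. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830, 2026.
- K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka, S. Kumar. On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698, 2024.
- T. Kusalik, J. Mingo, R. Speicher. Orthogonal polynomials and fluctuations of random matrices. *J. Reine Angew. Math.*, 2007.
- M. Letey, Y. M. Lu, C. Pehlevan, J. Zavatone-Veth. Sequential correlations change in-context learning: effective context length and architectural mismatch. arXiv:2607.03660, 2026.
- Y. M. Lu, M. Letey, J. Zavatone-Veth, A. Maiti, C. Pehlevan. Asymptotic theory of in-context learning by linear attention. *PNAS*, 2025.
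- B. Moniri, H. Hassani. Asymptotics of linear regression with linearly dependent data. arXiv:2412.03702, 2024.
- A. Montanari, A. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996, 2022.
- T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.
- D. Tieplova, S. Lahiry, J. Barbier. Information-theoretic limits and approximate message-passing for high-dimensional time series. arXiv:2501.13625, 2025.
- R. Zhang, S. Frei, P. Bartlett. Trained transformers learn linear models in-context. *JMLR*, 2024.
- Y. Zhou, Y. Wang, S. Goel, A. Zhang. Why do transformers fail to forecast time series in-context? arXiv:2510.09776, 2025.

## Appendix A. Bounds at finite correlation length

For a nonnegative nondecreasing sequence $n=(n_q)_{q\ge0}$, put
$$\theta_q=\tanh(n_q/\xi),\qquad\psi_q=1-r^{2n_q},\qquad\theta_{-1}=\psi_{-1}=0.$$
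Write $\Delta\theta_q=\theta_q-\theta_{q-1}$, and likewise $\Delta\psi_q$. Define
$$U_m[n]=\sum_{k=0}^m\alpha^k\sum_{q_1+\dots+q_k\le m-k}\ \prod_{i=1}^k\Delta\theta_{q_i},\qquad Q_m[n]=\sum_{q=0}^m\Delta\psi_q\,U_{m-q}[n],$$
where the $k=0$ term is $1$. Besides $N_q$, we use $M_q=\sum_{j=3}^qj(q-j+1)$. Both are asymptotic to $q^3/6$.

> **Proposition 1.** For all $m\ge0$, $\alpha,\xi>0$ and $\rho\ge0$,
> $$\mathcal E^{\rm ind}_m\ge\frac1{U_m[N]},\qquad\mathcal E^{\rm cor}_m\ge\frac{\sigma^2}{Q_m[N]}.$$
> If $\rho=0$, then also, with $1/0=\infty$,
> $$\mathcal E^{\rm ind}_m\le\frac1{U_m[M]},\qquad\mathcal E^{\rm cor}_m\le\frac{\sigma^2}{Q_m[M]}.$$

For $m=1$ the first bound is $1/(1+\alpha/k_2)$. So when $\rho=0$, formula (1) is optimal among position-free cubics at every $\xi$. Appendices C and D prove the proposition.

**Proof of Theorems 1 and 2.** For fixed $m$, every increment is $O(1/\xi)$. Hence
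$$U_m[N]=1+\alpha N_{m-1}/\xi+O(\xi^{-2}),\qquad Q_m[N]=2N_m/\xi+O(\xi^{-2}).$$
Since $\sigma^2\sim2/\xi$, this gives the lower bounds on the risk in both parts (a). Appendix E gives the matching upper bounds.

For parts (b), take $n=N$ or $n=M$. Let $\pi_\xi$ put mass $\Delta\theta_q$ at $(q+1)/\xi^{1/3}$, and let $\pi'_\xi$ put mass $\Delta\psi_q$ at $q/\xi^{1/3}$. With $J=[0,m/\xi^{1/3}]$,
$$U_m[n]=\sum_k\alpha^k\pi_\xi^{*k}(J),\qquad Q_m[n]=\sum_k\alpha^k(\pi'_\xi*\pi_\xi^{*k})(J).$$
For either choice of $n$, these two probability measures converge weakly to the continuous laws with distribution functions $\tanh(v^3/6)$ and $1-e^{-v^3/3}$. So each term converges.

Choose $\beta$ such that $\alpha\int e^{-\beta v}\,\mathrm d\pi_\xi\le1/2$ for large $\xi$. By Markov's inequality, the $k$th terms are then eventually at most $e^{\beta(\lambda+1)}2^{-k}$. Dominated convergence gives the limits $U(\lambda)$ and $Q(\lambda)$. ∎

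## Appendix B. Point evaluation of exponential sums

For sequences indexed by $s\ge0$, write
$$\|g\|_+^2=\sum_{s\ge0}g(s)^2,\qquad\|g\|_\pm^2=g(0)^2+2\sum_{s\ge1}g(s)^2 .$$

**Lemma 1.** Let $\mathcal A=\operatorname{span}\{s^ir^{js}:j\ge1,\ 0\le i<\nu_j\}$ have finite *weight* $n=\sum_jj\nu_j$.

(i) On $\mathcal A$, the functional $g\mapsto g(0)$ has squared norm $1-r^{2n}$ for $\|\cdot\|_+$ and $\tanh(n/\xi)$ for $\|\cdot\|_\pm$. On the corresponding span of the functions $\tau^ie^{-j\tau}$ in $L^2(0,\infty)$, it has squared norm $2n$.

(ii) Let $\mathcal Z$ be spanned by finitely many sequences $s^ir^{-js}$ with $j\ge0$, and truncate both norms to $s\le R$. As $R\to\infty$, the squared norms of the functional on $\mathcal A+\mathcal Z$ tend to the values in (i).

(iii) For $0\le i\le k$, let $\mathcal H^i_0\subset\mathcal H^i_1\subset\cdots$ be finite-dimensional subspaces of a Hilbert space, on which a functional has squared norms $\vartheta^i_0,\vartheta^i_1,\dots$. Put $\vartheta^i_{-1}=0$. On $\sum_{q_0+\dots+q_k\le E}\bigotimes_i\mathcal H^i_{q_i}$, the product functional has squared norm
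$$\sum_{q_0+\dots+q_k\le E}\ \prod_i\Delta\vartheta^i_{q_i}.$$

*Proof.* (i) Identify a sequence with its generating function in the Hardy space $H^2$. The orthogonal complement of $\mathcal A$ is $BH^2$, where $B$ is the Blaschke product with a zero of order $\nu_j$ at $r^j$. The projection of $1$ onto $\mathcal A$ is $1-B(0)B$, whose squared norm is $1-B(0)^2=1-r^{2n}$.

The second value follows from $\|g\|_\pm^2=2\|g\|_+^2-g(0)^2$. For the third, put $s=\xi\tau$ and let $\xi\to\infty$. The rescaled Gram matrices converge as Riemann sums.

(ii) For large $R$, the truncated norms are increasing norms on one fixed finite-dimensional space. Extremal unit vectors therefore have a convergent subsequence. Its limit has untruncated norm at most one, and so lies in $\mathcal A$. This bounds the upper limit. The reverse bound is immediate.

(iii) The space is the orthogonal sum of the spaces $\bigotimes_i(\mathcal H^i_{q_i}\ominus\mathcal H^i_{q_i-1})$ with $\sum q_i\le E$, where $\mathcal H^i_{-1}=0$. ∎

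We apply the lemma to
$$\mathcal A_q=\operatorname{span}\big(\{s^ir^{js}:j\ge1,\ i+j\le q\}\cup\{s^qr^s\}\big),\qquad\mathcal B_q=\operatorname{span}\{s^ir^{js}:j\ge3,\ i+j\le q\},$$
whose weights are $N_q$ and $M_q$.

## Appendix C. Proof of the lower bounds in Proposition 1

We treat both query models together and assume $d>m$. Put $\sigma_*=\sigma$ for a correlated query. For an independent query, put $\sigma_*=1$ and replace $\psi_q$ by $1$ for all $q\ge0$, so that $Q_m$ becomes $U_m$.

### C.1 Removing the labels

Let $f\in\mathcal P_m$ and $V=\mathbb E[wf\mid x_1,\dots,x_T]$. Bessel's inequality in the coordinates of $w$ gives $\mathcal R(f)\ge\mathbb E\|x_T-V\|^2$. Gaussian integration by parts gives
$$V=\sum_{a\le\ell}x_a\,\mathbb E[\partial f/\partial y_a\mid x_1,\dots,x_T].$$
Average $O^\top V(Ox_1,\dots,Ox_T)$ over orthogonal matrices $O$ to obtain $\bar V$. By convexity this does not increase the error. The polynomial $W=\sqrt d\,(x_T-\bar V)$ has three properties.

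- **(W1)** It is orthogonally equivariant, and $\mathcal R(f)\ge\mathbb E\|W\|^2/d$.
- **(W2)** $W-u_T$ lies in the span of $u_1,\dots,u_\ell$.
- **(W3)** Each coordinate is a combination of sums (2) with $u$ in place of $z$ and $x$. Some of $\mu_1,\dots,\mu_p$ may now be constant. If each constant one is assigned degree two, the total degree is still at most $2m+1$.

For (W3), expand $y_a=x_a^\top w+\varepsilon_a$ before taking expectations. A monomial can lose all dependence on $x_a$ only by contributing a positive power of $\varepsilon_a$. That power must be even for the term to survive.

### C.2 An exact identity

Write $D_{t,i}=\partial/\partial\eta_{t,i}$. For $0\le k\le m$, define
$$H_k(t_0,\dots,t_{2k})=\mathbb E\Big[\Big(\prod_{i=1}^kD_{t_{2i-2},\,i}\,D_{t_{2i-1},\,i}\Big)D_{t_{2k},\,k+1}\,W_{k+1}\Big],$$
$$S_k=\sum_{t_1,\dots,t_k=1}^TH_k(T,t_1,t_1,\dots,t_k,t_k).$$
We call the arguments of $H_k$ slots $0,\dots,2k$, and write $\|H_k\|^2$ for the sum of its squared entries.

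**Lemma 2.** We have
$$\mathcal R(f)\ge\sum_{k=0}^m\frac{(d-1)\cdots(d-k)}{2^kk!}\|H_k\|^2,\qquad\sum_{k=0}^m(-1)^kS_k=\sigma_*. \tag{3}$$

*Proof.* The Hermite expansion gives $\mathbb E\|W\|^2=\sum_n\|\mathbb E\nabla^nW\|^2/n!$. For $n=2k+1$, the tensor has $2k+2$ coordinate indices, counting the output. Keep only the index tuples in which each value that occurs does so exactly twice. There are $(2k+1)!!\,d(d-1)\cdots(d-k)$ of them, and by (W1) each contributes $\|H_k\|^2$. This proves the inequality.

For the identity, let $1\le n\le d$ and $L_n=\sum_{t\le T}\sum_{i\le n}D_{t,i}^2$. For a polynomial $g$, the number $\mathbb E[e^{-L_n/2}g]$ is the mean of $g$ after the first $n$ coordinates of every $\eta_t$ are set to zero. By (W2), $W_1=u_{T,1}$ whenever $\eta_{t,1}=0$ for all $t\le\ell$. Taking $g=D_{T,1}W_1$ gives
$$\sigma_*=\sum_{k=0}^m\frac{(-1)^k}{2^kk!}\,\mathbb E[L_n^kD_{T,1}W_1]. \tag{4}$$

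For fixed times, $\mathbb E\nabla^{2k+1}W$ is an orthogonally invariant tensor in its coordinate indices. By the first fundamental theorem for $O(d)$, it is a linear combination of products of Kronecker deltas, one product for each pairing of the indices. Assigning distinct values to distinct pairs shows that each coefficient is $H_k$ with its arguments permuted.

Now overlay a pairing with the $k$ index identifications in $L_n^k$. The result is one path from $D_{T,1}$ to $W_1$, together with at most $k$ closed loops. The sum over indices gives a factor $n$ for each loop. Hence the right side of (4) is a polynomial in $n$ of degree at most $m$.

This polynomial equals $\sigma_*$ at $n=1,\dots,m+1$, so its constant term is $\sigma_*$. Exactly $2^kk!$ pairings have no loop, and each of them contributes $S_k$. ∎

### C.3 The coefficients near the diagonal

Fix a large integer $R$ and put $t_0=T$. Call $\mathbf t=(t_1,\dots,t_k)$ *separated* if $0,t_0,t_1,\dots,t_k$ are pairwise more than $2R+2$ apart.

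For such a tuple and $0\le s_i\le R$, let $h(s_0,\dots,s_k)$ be the value of $H_k$ with $T-s_0$ in slot $0$, and with $t_i-s_i$ and $t_i$ in slots $2i-1$ and $2i$. Each pair may be placed in either order, which gives $2^k$ functions $h$. Let $\mathcal Z=\operatorname{span}\{s^ir^{-js}:0\le i,j\le2m+1\}$.

**Lemma 3.** Each of these functions belongs to
$$\sum_{q_0+\dots+q_k\le m-k}\ \bigotimes_{i=0}^k(\mathcal A_{q_i}+\mathcal Z).$$
For an independent query, we fix $s_0=0$ and read the zeroth factor as $\mathbb R$.

*Proof.* **Diagrams.** For $t\ge2$, the derivative $D_{t,i}$ is a constant multiple of $\sum_{a\ge t}r^{a-t}\partial/\partial u_{a,i}$. Apply the $2k+1$ derivatives to a sum in (W3), and take the expectation by Wick's formula. Regard $a_1<\dots<a_p$ and $T$ as vertices.

A derivative at time $t$ that removes a factor at vertex $a$ gives a *leg*, of weight $r^{a-t}\mathbf 1\{a\ge t\}$. A Wick pair gives an *edge*, of weight $r^{|a-a'|}$. For an independent query, omit all diagrams with an edge or leg from the context to $T$. Put a loop, counted as an edge, on each $a_i$ whose monomial is constant.

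Then $h$ is a linear combination of sums, over $a_1<\dots<a_p$, of products of these weights. By (W3), each diagram has at most $m-k$ edges, and each $a_i$ meets an edge or a leg.

**Factorisation.** Window $i$ is the open interval $(t_i-R-1,t_i)$. Its *moving leg* is the one that starts at $t_i-s_i$. Fix a diagram, the set of vertices lying in each window, and the positions of all other vertices. Let $q_i$ count the edges whose left end is in window $i$. Then $\sum q_i\le m-k$.

Every edge and leg contributes a factor $r$ for each unit interval it covers. The remaining sum is therefore a constant times a product $\prod_ig_i(s_i)$, with one factor for each window. It suffices to show that $g_i\in\mathcal A_{q_i}+\mathcal Z$. We drop the window index.

If the moving leg is attached to a vertex left of the window, then $g=0$. If it is attached at or beyond $t$, then $g$ is a multiple of $r^s$. Otherwise it is attached to a vertex $a=t-s'$ in the window, and
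$$g(s)=\sum_{s'=1}^sr^{s-s'}\,\Gamma(s'), \tag{5}$$
where $\Gamma(s')$ sums all the other weights over the other vertices of the window.

**Counting.** The vertices divide the window into gaps. The *load* of a gap is the number of edges and legs covering it, excluding this window's moving leg. A run of gaps with loads $\kappa_1,\kappa_2,\dots$ and total length $L\ge1$ contributes the coefficient of $z^L$ in
$$\prod_h\frac{r^{\kappa_h}z}{1-r^{\kappa_h}z}.$$
By partial fractions, this coefficient is a combination of terms $L^ir^{\kappa L}$, where $i$ is less than the number of gaps of load $\kappa$.

The function $\Gamma(s')$ is a product of two such coefficients, with $L=s'$ to the right of $a$ and $L=R+1-s'$ to the left. It is thus a combination of terms $(s')^ir^{js'}$ with
$$j=\kappa-\kappa',\qquad i\le(\nu-1)+(\nu'-1).$$
Here $\nu\ge1$ gaps on the right have load $\kappa$, and $\nu'\ge1$ gaps on the left have load $\kappa'$. Terms with $j\le0$ lie in $\mathcal Z$, since the loads and the number of summation vertices are at most $2m+1$.

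Suppose $j\ge1$. Between two gaps of equal load on the same side of $a$, some edge has its left end. Otherwise each intervening vertex would end an edge or leg and start none, and the load would fall strictly. Also, at least $j$ edges start between the last left gap of load $\kappa'$ and the first right gap of load $\kappa$. These edges are all distinct, so
$$q\ge(\nu'-1)+j+(\nu-1)\ge i+j.$$

Finally, the convolution (5) preserves the exponents and their maximal multiplicities, except that the multiplicity of $r^s$ rises by one. The resulting formula holds for all $0\le s\le R$. Hence $g\in\mathcal A_q+\mathcal Z$. ∎

### C.4 Completing the bound

Let $\theta^R_q$ and $\psi^R_q$ be the truncated squared norms of Lemma 1(ii) on $\mathcal A_q+\mathcal Z$, with $\psi^R_q=1$ for an independent query. Put
$$\Theta_k^R=\sum_{q_0+\dots+q_k\le m-k}\Delta\psi^R_{q_0}\prod_{i=1}^k\Delta\theta^R_{q_i}.$$
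Lemmas 1(iii) and 3 give $h(0)^2\le\Theta^R_k\|h\|^2$, where we use the truncated norm $\|\cdot\|_+$ in $s_0$ and $\|\cdot\|_\pm$ in the other variables.

Let $\Omega_{\mathbf t}$ be the set of arguments of $H_k$ used by the $2^k$ functions $h$. Averaging over these functions gives each point of $\Omega_{\mathbf t}$ total weight one. Therefore
$$H_k(T,t_1,t_1,\dots,t_k,t_k)^2\le\Theta^R_k\sum_{\Omega_{\mathbf t}}H_k^2.$$
The sets $\Omega_{\mathbf t}$ are disjoint, because $t_i$ is the larger entry in slots $2i-1$ and $2i$. Let $\Omega$ be their union.

The function $H_k$ is invariant under the $2^kk!$ permutations of slots $0,\dots,2k-1$ that preserve the pairing $\{0,1\},\{2,3\},\dots$. We claim that the images of $\Omega$ under these permutations are disjoint. At a point of $\Omega$, only slot $0$ is within $R$ of $T$. Two other slots are within $R$ of each other only if they form a pair $\{2i-1,2i\}$. A permutation carrying a point of $\Omega$ into $\Omega$ must therefore fix slot $0$, then slot $1$, then slot $2$, and so on. This proves the claim, and gives $\sum_\Omega H_k^2\le\|H_k\|^2/(2^kk!)$.

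There are at most $\ell^k$ separated tuples and $O(\ell^{k-1})$ others. Cauchy–Schwarz on the two groups gives
$$|S_k|\le\ell^{k/2}\Big(\sqrt{\Theta^R_k}+O(\ell^{-1/2})\Big)\frac{\|H_k\|}{\sqrt{2^kk!}},$$
with an implied constant depending only on $m$ and $R$. Insert this into (3) and apply Cauchy–Schwarz in $k$:
$$\sigma_*^2\le\Big(\sum_{k=0}^m\alpha^k\Theta_k^R+o(1)\Big)\mathcal R(f).$$
The error term is uniform over $f\in\mathcal P_m$. Let $d\to\infty$ and then $R\to\infty$. By Lemma 1(ii), the sum tends to $Q_m[N]$, or to $U_m[N]$ for an independent query. ∎

## Appendix D. Proof of the upper bounds in Proposition 1

Let $X$ be the matrix with rows $x_t^\top$, let $G=XX^\top$, and put $\mathsf t(A)=\operatorname{tr}(AK)/d$. Estimates for random quantities hold in every fixed $L^p$. We use two standard facts: $\|X\|=O(1)$, and all such moments of a Gaussian polynomial of bounded degree are comparable (hypercontractivity).

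### D.1 Planar expansion

Let the $A_i$ be deterministic matrices of bounded operator norm, and let $c,c'$ be bounded vectors. Wick's formula writes
$$\mathbb E\big[c'^\top XX^\top A_1XX^\top\cdots A_{n-1}XX^\top c\big]$$
as a sum over pairings of the $2n$ letters $X,X^\top$. Each pairing carries a factor $d^{-n}$, one open index strand of size $O(1)$, and a factor $O(d)$ for each closed index cycle.

By Euler's formula there are at most $n$ closed cycles, with equality exactly for noncrossing pairings. Crossing pairings thus contribute $O(1/d)$. Noncrossing ones are evaluated by repeatedly contracting adjacent letters:
$$XX^\top\mapsto K,\qquad X^\top AX\mapsto\mathsf t(A)I. \tag{6}$$
In particular,
$$\mathbb EG^n=K^n+\sum_{q=1}^{n-1}\gamma_{nq}K^q+O(1/d), \tag{7}$$
where $\gamma_{nq}$ is a sum of products $\prod_i(\operatorname{tr}K^{p_i}/d)$ with $p_i\ge1$ and $\sum p_i=n-q$.

By the Gaussian Poincaré inequality, each entry of $G^n$ fluctuates by $O(d^{-1/2})$. The system (7) is triangular. So there is a polynomial $\chi_n$ of degree $n$, with bounded coefficients and no constant term, such that $\chi_n(G)_{ab}=(K^n)_{ab}+O(d^{-1/2})$. Define
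$$P^{ij}_{ab}=(G_{ab})^{j-1}\chi_{i+1}(G)_{ab},\qquad\bar P^{ij}_{ab}=(K_{ab})^{j-1}(K^{i+1})_{ab}.$$
The matrix $P^{ij}$ has degree $2(i+j)$ in the tokens and is equivariant under their permutations. Expanding the product of its $j$ factors gives, for some $\delta>0$,
$$P^{ij}_{ab}-\bar P^{ij}_{ab}=O\big(d^{-1/2}e^{-\delta|a-b|}+d^{-j/2}\big). \tag{8}$$
For $j\ge3$, each absolute row sum of this difference is $O(d^{-1/2})$. Their maximum is $O(d^{1/p-1/2})$ in $L^p$, so the difference tends to zero in operator norm.

### D.2 Filters

Extend the elements of $\mathcal B_q$ evenly to $\mathbb Z$, and write $\hat b(z)=\sum_sb(s)z^s$. These transforms are exactly the rational functions of $z+1/z$ that vanish at infinity and have poles only at $z=r^{\pm j}$, $j\ge3$, of order at most $(q-j+1)_+$. Hence $\mathcal B_q*\mathcal B_{q'}\subset\mathcal B_{q+q'}$.

Let $\hat K(z)=\sigma^2/((1-rz)(1-r/z))$. For $b\in\mathcal B_q$, define $\phi_b$ by $\hat\phi_b=\hat b/\hat K$. It is the sum of a point mass at zero and an element of $\mathcal B_q$. Let $F_b$ be the $T\times T$ matrix with entries $\phi_b(a-a')$ for $a,a'\le\ell$, and with last row and column zero.

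For a correlated query, let $\mathcal V_q$ consist of the vectors $c\in\mathbb R^T$ for which $c_T$ is any constant and $(c_{T-s})_{s\ge1}$ is given by a fixed element of $\mathcal B_q$. For an independent query, let $\mathcal V_q$ be the span of the last basis vector.

**Lemma 4.** Let $b\in\mathcal B_q$ and $c\in\mathcal V_{q'}$.

(i) $F_bKc$ is within $o(1)$ of an element of $\mathcal V_{q+q'}$ whose last entry is zero.

(ii) There is a matrix $\tilde F_b$ of polynomials of degree at most $2q$, with last row and column zero, such that $\|\tilde F_b-F_b-E\|\to0$. Here $E$ is deterministic, $\|E\|_F=O(1)$ and $EKc\to0$.

(iii) $(c_a)_{a\le\ell}$ is within $o(1)$ of a vector of polynomials of degree at most $2q'$.

The polynomials in (ii) and (iii) are equivariant under permutations of the context. They may depend on auxiliary randomness.

*Proof.* (i) For an independent query, $F_bKc=0$. Otherwise, index by $s=T-a$ and let $\ell\to\infty$. The generating function of $F_bKc$ becomes $[\hat\phi_b[\hat K\hat c]_+]_+$, where $[\cdot]_+$ keeps the positive powers in the Laurent expansion on the unit circle.

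This operation keeps the poles outside the disc, removes those inside, and preserves boundedness at infinity. The simple pole of $\hat K$ at $1/r$ is cancelled by the zero of $\hat\phi_b$. The orders of the other poles at most add, as required.

(ii), (iii) For a correlated query, first generate tokens $x_{T+1},\dots,x_{2T}$ by running the recursion forward with fresh innovations. They are affine in $x_T$ and require no knowledge of the order of the context. Form $P^{ij}$ from the extended sequence.

For $a,a'\le T$, the entry $\bar P^{ij}_{aa'}$ differs from its value on the infinite line by $O(e^{-\delta(a+a')})$, after decreasing $\delta$ if necessary. With $s=a-a'$, that value is $r^{j|s|}$ times a polynomial in $|s|$ of exact degree $i$. For $j\ge3$ and $i+j\le q$, these sequences form a basis of $\mathcal B_q$. Now take linear combinations of the $P^{ij}$ and the identity, and apply (8). The context block gives (ii), and row $T$ gives (iii).

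For an independent query no extension is needed. The error $E$ is concentrated at the two corners of the context block, $EKc=0$, and (iii) is trivial. ∎

### D.3 Orthogonal residuals

Set $v_0=c$ and $\Phi_0=X^\top c$, and iterate
$$v_k=A_k(X\Phi_{k-1}-Kv_{k-1}),\qquad\Phi_k=X^\top v_k-\mathsf t(A_k)\Phi_{k-1}.$$
Write $\Phi(A_k,\dots,A_1;c)=\Phi_k$. Unrolled, this is the word $X^\top A_kX\cdots X^\top A_1XX^\top c$, summed over all sets of disjoint adjacent pairs of letters. Each chosen pair is contracted by (6) and carries a minus sign.

By inclusion–exclusion, the expected inner product of two such vectors is the sum over the pairings that join no two adjacent letters of the same word. A noncrossing pairing with this property joins every letter to the other word. There is one such pairing if the lengths agree, and none otherwise. Thus
$$\mathbb E\langle\Phi(A_k,\dots,A_1;c),\Phi(A'_{k'},\dots,A'_1;c')\rangle=\mathbf 1_{k=k'}\;c^\top Kc'\prod_{i=1}^k\mathsf t(A_i^\top KA_i')+O(1/d). \tag{9}$$
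In particular, changing one $A_i$ by a matrix of bounded Frobenius norm changes $\Phi$ by $o(1)$.

Call a vector *attainable at cost $m$ with coefficient $\gamma$* if it is within $o(1)$ of $\gamma x_T+\sum_{a\le\ell}p_ax_a$. Here the $p_a$ must be equivariant polynomials of degree at most $2m$, possibly randomised.

**Lemma 5.** If $c\in\mathcal V_{q_0}$ and $b_i\in\mathcal B_{q_i}$, then $\Phi(F_{b_k},\dots,F_{b_1};c)$ is attainable at cost $k+\sum_{i=0}^kq_i$, with coefficient $c_T\prod_{i=1}^k(-\alpha b_i(0))$.

*Proof.* We use induction on $k$. The case $k=0$ is Lemma 4(iii). To add a filter $b\in\mathcal B_q$, we may by (9) use $A=F_b+E$ in place of $F_b$. Write $A_i=F_{b_i}$. For $k\ge1$ the recursion gives
$$\Phi(A,A_k,\dots)=X^\top AX\,\Phi_k-\mathsf t(A)\Phi_k-\big[\Phi(AKA_k,A_{k-1},\dots)+\mathsf t(AKA_k)\Phi_{k-1}\big].$$
For $k=0$, the bracket is replaced by $X^\top AKc$.

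In the first term, replace $A$ by $\tilde F_b$. This adds $q+1$ to the cost and has coefficient zero. The second term supplies the claimed coefficient, since $\mathsf t(A)\to\alpha b(0)$.

It remains to check that the bracket is attainable within the claimed cost, with coefficient zero. For $k=0$, this follows from Lemma 4. For $k\ge1$, the matrices $AKA_k$ and $F_{b*b_k}$ differ by $O(1)$ in Frobenius norm, because the Toeplitz factors have exponentially decaying entries. By (9) and induction, both terms in the bracket are attainable. Their coefficients cancel, since $\mathsf t(AKA_k)\to\alpha(b*b_k)(0)$. ∎

To finish, consider a correlated query. For $v\in\mathcal B_q$, define $c(v)\in\mathcal V_q$ by
$$c_T=v(0)/\sigma,\qquad c_{T-s}=\big(v(s)-rv(s-1)\big)/\sigma\quad(s\ge1).$$
Expanding in innovations shows that $c(v)^\top Kc(v)\to\|v\|_+^2$. Also $\mathsf t(F_bKF_b)\to\alpha\|b\|_\pm^2$. By (9), the linear map
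$$v\otimes b_1\otimes\dots\otimes b_k\ \longmapsto\ \alpha^{-k/2}\,\Phi(F_{b_k},\dots,F_{b_1};c(v))$$
is asymptotically an isometry from $\bigoplus_k\sum_{q_0+\dots+q_k\le m-k}\bigotimes_i\mathcal B_{q_i}$ into $L^2$.

By Lemma 5, its image is attainable at cost $m$, and the coefficient is the functional $(-\sqrt\alpha)^kv(0)\prod_ib_i(0)/\sigma$. By Lemma 1, this functional has squared norm $Q_m[M]/\sigma^2$. If that is positive, some attainable vector with coefficient one has limiting squared norm $\sigma^2/Q_m[M]$.

For $\rho=0$, this is the limiting risk of $f=-\sum_ap_ay_a$. Averaging over the auxiliary randomness gives a symmetric polynomial of degree at most $2m+1$ with no larger risk. For an independent query, take $c$ to be the last basis vector. The same argument gives $1/U_m[M]$. ∎

## Appendix E. Attaining the constants at fixed degree

Fix $m,\alpha,\rho$. We now use all exponents $j\ge1$ and no auxiliary tokens. For $j=1$, redefine $P^{i1}=G^{i+1}$. All estimates in $\xi$ are made after $d\to\infty$. Since $\|K\|=O(\xi)$ and $K_{aa}=1$, we have $(K^q)_{aa}=O(\xi^{q-1})$, and in (7) we have $\gamma_{nq}=O(\xi^{n-q-1})$.

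**Correlated query.** Take
$$f=\sum_{a\le\ell}p_ay_a,\qquad p_a=\sum_{j\ge1,\ i+j\le m}\beta_{ij}\,\xi^{-i-1}P^{ij}_{Ta},$$
with fixed $\beta_{ij}$. Its risk is $\mathbb E\|x_T-\sum_ap_ax_a\|^2+\rho\,\mathbb E\sum_ap_a^2$. By (7) and (8), the noise term is $O(1/\xi)$.

For $j\ge2$, equation (8) shows that row $T$ of $P^{ij}-\bar P^{ij}$ tends to zero in Euclidean norm. For $j=1$ and $n=i+1$, equation (7) gives
$$\mathbb E\big[(G^n-K^n)\,G\,(G^n-K^n)\big]_{TT}=O(\xi^{2n-1}).$$
The left side is $\mathbb E\|\sum_{a\le T}(G^n-K^n)_{Ta}x_a\|^2$, and the term $a=T$ has norm $O(\xi^{n-1})$. So every $P^{ij}$ can be replaced by $\bar P^{ij}$, with an error that vanishes as $\xi\to\infty$.

At $a=T-\xi\tau$, the entries $\xi^{-i}(K^{i+1})_{Ta}$ converge as Riemann sums, under an exponentially decaying envelope. The limit is obtained by applying the kernel $e^{-|\tau-\tau'|}$ on $(0,\infty)$ to $e^{-\tau}$, $i$ times. It equals $e^{-\tau}$ times a polynomial of exact degree $i$.

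The rescaled weights $\xi p_a$ can therefore be given any limiting profile $\varphi$ in $\operatorname{span}\{\tau^ie^{-j\tau}:j\ge1,\ i+j\le m\}$. The risk then tends to
$$1-2\int_0^\infty e^{-\tau}\varphi(\tau)\,\mathrm d\tau+\int_0^\infty\!\!\int_0^\infty e^{-|\tau-\tau'|}\varphi(\tau)\varphi(\tau')\,\mathrm d\tau\,\mathrm d\tau'=2\int_0^\infty v^2,$$
where $v(\tau)=e^{-\tau}-\int_0^\tau e^{-(\tau-\tau')}\varphi(\tau')\,\mathrm d\tau'$. Every $v$ in the continuous version of $\mathcal A_m$ with $v(0)=1$ arises in this way, from $\varphi=-v'-v$. By Lemma 1(i), the minimum is $1/N_m$. This completes Theorem 2(a).

**Independent query.** Let $X,G,K$ now refer to the context alone. Take
$$f=y^\top PXx_T,\qquad\xi P=\beta I+\sum_{j\ge1,\ i+j\le m-1}\beta_{ij}\,\xi^{-i-1}P^{ij}.$$
This predictor is symmetric, has degree at most $2m+1$, and satisfies
$$\mathcal R(f)=1-\frac2d\,\mathbb E\operatorname{tr}(PG)+\frac1d\,\mathbb E\operatorname{tr}(PGPG)+\frac\rho d\,\mathbb E\operatorname{tr}(PGP).$$
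For $j\ge2$, equation (8) gives $\|P^{ij}-\bar P^{ij}\|_F=O(1)$. So these matrices may be replaced by $\bar P^{ij}$.

Apply the planar expansion to the remaining factors $G$. The matrices $K/\xi$ and $\xi^{-i-1}\bar P^{ij}$ have bounded norm. A normalised trace of a product of them that contains $K/\xi$ is $O(1/\xi)$. The noise term has a further factor $1/\xi$, and so is $O(\xi^{-2})$. Every noncrossing pairing, except the one that replaces each $G$ by $K$, produces at least two such traces and is also $O(\xi^{-2})$.

Passing to Riemann sums on the line gives
$$\xi\,(1-\mathcal R(f))\to\alpha\Big(2b(0)-\int_{\mathbb R}b^2\Big),\qquad b=\beta e^{-|\cdot|}+\varphi*e^{-|\cdot|}.$$
Here $\varphi$ is an arbitrary element of $\operatorname{span}\{|\tau|^ie^{-j|\tau|}:j\ge1,\ i+j\le m-1\}$.

Every even $b$ whose restriction to $\tau\ge0$ lies in the continuous version of $\mathcal A_{m-1}$ arises in this way. Indeed, take $\beta=-b'(0+)$, and $\varphi=(b-b'')/2$ away from zero. By Lemma 1(i),
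$$\max_b\Big(2b(0)-\int_{\mathbb R}b^2\Big)=\max_{b\ne0}\frac{b(0)^2}{\int_{\mathbb R}b^2}=N_{m-1}.$$
This completes Theorem 1(a). ∎
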